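# Optimal heteroscedasticity tests for high-frequency data with infinite variation jumps and microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the volatility of an Itô semimartingale is constant over a fixed time span when the data contain both jumps and microstructure noise. Our statistic is built from products of cosines of pre-averaged returns. It is asymptotically standard normal under constant volatility and diverges otherwise, even if the price contains an arbitrary Lévy process in addition to time-varying jumps of finite variation. We then determine, up to constants, the minimax $L^2$ separation rate for every activity index $r<2$ of the time-varying jumps and every Hölder smoothness $s>1/4$ of the volatility, with and without noise. The rate has three regimes. In the middle one it is polynomially slower than both the jump-free testing rate and the jump bias, because jumps that react to past prices can imitate a fluctuating volatility. For $r>1$, a test that detects smaller deviations loses its level on one fixed model. Without a bound on the activity, no test is both valid and consistent.

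## 1. Introduction

Log-prices in arbitrage-free markets are modeled by semimartingales, and the coefficient of the Brownian part, the volatility, is the usual measure of their risk. Before a dynamic model is fitted to it, one wants to know whether it moves at all during the period of observation. Goodness-of-fit tests that answer this question were given by Dette and Podolskij (2008) for diffusions and by Vetter and Dette (2012) for noisy diffusions.

Our starting point is the test of Liu, Liu and Zhang (2020), which sums the squared differences between spot and integrated volatility estimators. They prove a normal limit under the null and consistency against fixed alternatives. They do so separately for continuous prices, for jumps of finite activity, and for noise without jumps. Christensen, Hounyo and Podolskij (2018) treat jumps and noise together when the activity index is below one. They report that small jumps of infinite activity distort the size of their asymptotic test.

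Optimality results are available in the supremum norm. Bull (2017) obtains near-optimal adaptive rates, allowing noise or jumps of index below one. Brutsche and Riepl (2026) obtain sharp constants for deterministic volatility without jumps or noise. Bibinger, Jirak and Vetter (2017) study the related change-point problem. To our knowledge, the optimal rate for testing constant volatility under jumps of infinite variation has not been determined.

We measure heteroscedasticity by the $L^2$ distance used by Liu, Liu and Zhang (2020), and we prove three results. Theorem 1 gives a normal limit and consistency in the simultaneous presence of noise, an arbitrary Lévy process and time-varying jumps of finite variation. Theorem 2 is the main result. Let $n_*=n$ for $n$ noise-free observations and $n_*=\sqrt n$ for noisy ones. If the time-varying jumps have activity $r$ and the volatility has smoothness $s>1/4$, the minimax separation rate is

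$$
\rho_n=\begin{cases}
n_*^{-2s/(4s+1)}, & 0\le r\le 1,\\[2pt]
\big(n_*^{\,3-r}\log n\big)^{-s/(4s+1)}, & 1<r<\frac{2s+2}{2s+1},\\[2pt]
n_*^{-(2-r)/2}, & \frac{2s+2}{2s+1}\le r<2 .
\end{cases}\tag{1}
$$

The Lévy component does not affect this rate. Theorem 3 shows that, for $r>1$, the rate cannot be improved by requiring validity only for each fixed model.

The first line of (1) is the classical rate of nonparametric signal detection (Ingster and Suslina, 2003). The third is the order of the jump bias. It differs by a logarithmic factor from the noise-free estimation bound of Jacod and Reiß (2014). One might expect the larger of these two rates to be the answer. That rate is indeed attainable when the jumps have independent increments, but it is unattainable for general Itô semimartingales throughout the middle range. Intermediate regimes also occur, for a different reason, in tolerant testing with independent data (Canonne et al., 2022; Kania et al., 2025). Y. Liu (2026) shows that the rates for the volatility of volatility depend on how the jump compensator varies in time.

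Several tools are borrowed. Noise is reduced by pre-averaging (Podolskij and Vetter, 2009; Jacod et al., 2009). Jumps are handled by cosine transforms and symmetrization (Todorov and Tauchen, 2012; Jacod and Todorov, 2014); Liu and Liu (2022) combine such transforms with pre-averaging. Our local products have the form of the two-sided capital processes of Waudby-Smith and Ramdas (2024), and our centering uses Le Cam's discretization device. The lower bound starts from Ingster's random-sign prior. We project this prior in the manner of Gyöngy (1986), and reproduce the resulting conditional laws by martingale jumps, following an idea of Hobson (2016).

Section 2 contains the model, the statistic and the theorems, and Section 3 concludes. The paper is theoretical and contains no numerical study. All proofs are in the Appendix.

## 2. Theoretical results

### 2.1 Model and test statistic

We work on $[0,1]$, on a filtered probability space satisfying the usual conditions. The log-price $X$ is an Itô semimartingale with continuous martingale part $\int\sigma\,dB$, where $\sigma\ge0$ is adapted and càdlàg. We write $c=\sigma^2$. The drift, relative to the truncation $x1_{\{|x|\le1\}}$, is $b_t$. The jump measure has compensator
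$$\big(G(dx)+F_t(dx)\big)\,dt,$$
where $G$ is a nonrandom Lévy measure and $F_t$ is a predictable kernel.

**Assumption 1.** For some $r\in[0,2]$ and $A\ge3$, and all $t$,
$$|b_t|\le A,\qquad c_t\le A,\qquad \int(x^2\wedge1)\,G(dx)\le A,\qquad \int(|x|^r\wedge1)\,F_t(dx)\le A .$$

**Assumption 2.** We observe $Z_i=X_{i/n}+\varepsilon_i$ for $i=0,\dots,n$. In the *noise-free case*, $\varepsilon_i=0$. In the *noisy case*, $\varepsilon_i$ is $\mathcal F_{i/n}$-measurable and, for $i\ge1$,
$$\mathbb E[\varepsilon_i\mid\mathcal F_{(i/n)-}]=0,\qquad \mathbb E[\varepsilon_i^4\mid\mathcal F_{(i/n)-}]\le A .$$

The activity of $G$ is unrestricted. The noise is of the martingale difference type used by Bull (2017), but its conditional variance needs no regularity.

We first pre-average. Take $q=1$ in the noise-free case. In the noisy case, take integers $q$ with $q^2\ge3An$ and $q/n\to0$. Put $p=4q$ and $N=\lfloor n/p\rfloor$. Define the weights
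$$g_i=i\ \ (0\le i\le q),\qquad g_i=2q-i\ \ (q\le i\le3q),\qquad g_i=i-4q\ \ (3q\le i\le 4q),$$
and let $a=(n/\sum_{i<p}g_i^2)^{1/2}$. With $\Delta_iZ=Z_i-Z_{i-1}$, set, for $j=1,\dots,N$,
$$
Y_j=a\sum_{i=1}^pg_{i-1}\Delta_{(j-1)p+i}Z,\qquad
R_j=\frac{a^2}2\sum_{i=2}^p(\Delta_{(j-1)p+i}Z)^2,\qquad
U_j=\frac14\cos(Y_j)\,e^{(R_j\wedge1)/2}.
$$
In the noise-free case we set $R_j=0$ instead. Let $\bar U$ be the mean of the $U_j$.

Next we group the $U_j$ into $M=\lfloor N/k\rfloor$ windows of length $k$. For $r<2$, put
$$
\delta=N^{(r\vee1)/2-1},\quad D=\sqrt N\,\delta,\quad z=\sqrt{1+\log D},\quad \lambda=\frac z{\sqrt k},\quad \eta_k=z\sqrt k\,\delta .\tag{2}
$$
For $r\le1$ this gives $\delta=N^{-1/2}$ and $z=1$. Define
$$
P_m^\pm(\mu)=\prod_{j=(m-1)k+1}^{mk}\big(1\pm\lambda(U_j-\mu)\big),\qquad P_m=\frac{P_m^++P_m^-}2,\qquad S(k,\mu)=\frac1M\sum_{m=1}^M\big(P_m(\mu)-1\big).
$$
The test statistic is $S(k)=S(k,\hat\mu)$, where $\hat\mu=\delta\lfloor\bar U/\delta\rfloor$.

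The lowest-order term of $P_m-1$ is $\lambda^2\sum_{i<j}(U_i-\mu)(U_j-\mu)$. Like the statistic of Liu, Liu and Zhang (2020), it compares a local mean with a global one. The full product is used to obtain the logarithm in (1).

### 2.2 Lévy jumps and finite variation jumps

Let $\Omega^c=\{\sigma_t=\sigma_0\text{ for all }t<1\}$ and $\Omega^v=\Omega\setminus\Omega^c$. Write $\bar U_m$ for the mean of the $U_j$ in window $m$. Compute $S(k)$ with $\delta=N^{-1/2}$ and $z=1$, whatever the true value of $r$, and set
$$\mathcal T^n(k)=\frac{\sqrt M\,S(k)}{\sqrt{\cosh\hat v-1}},\qquad \hat v=\frac1N+\frac1N\sum_{j=1}^N(U_j-\bar U)^2 .$$

**Theorem 1.** *Suppose that $X$ does not depend on $n$, that $\sigma_0>0$, and that Assumptions 1 and 2 hold. Let $k\to\infty$ and $k/N\to0$. In the noisy case, let $q^2/n\to\infty$.*

1. *For every $r\le2$,*
$$\frac1M\sum_{m=1}^M(\bar U_m-\bar U)^2\to^p\frac1{16}\int_0^1\Big(e^{-c_t/2}-\int_0^1e^{-c_u/2}du\Big)^2dt .$$
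2. *If $r\le1$, then $\mathcal T^n(k)$ converges stably in law on $\Omega^c$ to a standard normal variable independent of $\mathcal F$.*
3. *Let $\Phi$ be the standard normal distribution function. If the conditioning events have positive probability, then*
$$
\begin{cases}
\mathbb P\big(\mathcal T^n(k)>\Phi^{-1}(1-\alpha)\mid\Omega^c\big)\to\alpha, & r\le1,\\
\mathbb P\big(\mathcal T^n(k)>\Phi^{-1}(1-\alpha)\mid\Omega^v\big)\to1, & r\le2 .
\end{cases}
$$

The Lévy component multiplies the conditional mean of every $U_j$ by the same real number. It therefore changes the level of the sequence without making it vary in time, and $G$ need not be estimated.

**Remark 1.** By the usual localization, the bounds in Theorem 1 need only hold locally. The proof also shows that an arbitrary process with finitely many jumps, constant between them, may be added to $X$. Thus the theorem covers the three settings of Liu, Liu and Zhang (2020), including leverage, as well as their combination. The volatility need not be a semimartingale.

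### 2.3 Infinite variation jumps and the optimal rate

Let
$$d(c)=\Big(\int_0^1\Big(c_t-\int_0^1c_u\,du\Big)^2dt\Big)^{1/2}.$$
Let $\mathcal C^s(A)$ be the set of functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $A$, the last one being Hölder with exponent $s-\lceil s\rceil+1$ and constant $A$. Fix the noise-free or the noisy case. Among all models satisfying Assumptions 1 and 2, consider
$$
\mathcal H_0(r,A):\ c\text{ is a nonrandom constant},\qquad
\mathcal H_1(s,r,A,\rho):\ c\in\mathcal C^s(A)\text{ is nonrandom and }d(c)\ge\rho .
$$
The drift, jumps and noise are otherwise arbitrary and may depend on $n$. By conditioning, the upper bounds below extend to volatility paths that are $\mathcal F_0$-measurable.

We use the parameters (2), with $q=\lceil\sqrt{3An}\rceil$ in the noisy case, so that $N\asymp n_*$. The window length is
$$k_n=\Big\lfloor\min\big\{(\delta N^{2s}/z)^{2/(4s+1)},\ (z\delta)^{-2}\big\}\Big\rfloor .$$

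**Theorem 2.** *Let $s>1/4$, $0\le r<2$, $A\ge3$ and $\alpha\in(0,1)$, and let $\rho_n$ be given by (1).*

1. *There are constants $K,K'$ such that the test $\Psi_n=1\{S(k_n)>K\eta_{k_n}\}$ satisfies*
$$\limsup_n\sup_{\mathcal H_0(r,A)}\mathbb E\Psi_n\le\alpha,\qquad \liminf_n\inf_{\mathcal H_1(s,r,A,K'\rho_n)}\mathbb E\Psi_n\ge1-\alpha .\tag{3}$$
2. *If $r>1$, then (3) also holds for the test that rejects when $S(k)>K\eta_k$ for some power of two $k\in[4z^2,(z\delta)^{-2}]$. This test, including $K$, does not depend on $s$.*
3. *There is $\epsilon>0$ such that, for all large $n$, every test $\Psi$ satisfies*
$$\sup_{\mathcal H_0(r,A)}\mathbb E\Psi+\sup_{\mathcal H_1(s,r,A,\epsilon\rho_n)}\mathbb E(1-\Psi)\ge1-\alpha .$$

For example, for $s=1/2$ and no noise, the rates are $n^{-1/3}$, $(n^{3-r}\log n)^{-1/6}$ and $n^{-(2-r)/2}$, with transitions at $r=1$ and $r=3/2$.

The middle regime has the following informal explanation. Suppose that the volatility moves up or down by $\rho$ in each window, with a random sign. Given the past of the window, the expected sign is at most of order $\rho\sqrt{k\log n}$ with high probability. The *predictable* deviation of the volatility is then only of order $\rho^2\sqrt{k\log n}$. Jumps of activity $r$ can supply any predictable deviation of order $\delta$. Hence they can imitate the alternative when $\rho^2\sqrt{k\log n}\lesssim\delta$, although $\rho$ is much larger than $\delta$. Smoothness requires $\rho\lesssim(k/N)^s$, and the two relations give the second line of (1).

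**Remark 2.** For $r\le1$, the test of Theorem 1 with $k=k_n$ has power tending to one uniformly on $\mathcal H_1(s,r,A,\rho_n')$ whenever $\rho'_nN^{2s/(4s+1)}\to\infty$. Since $q^2/n$ may diverge arbitrarily slowly, normal critical values suffice to detect any given $\rho'_n$ with $\rho_n'/\rho_n\to\infty$.

**Remark 3.** Suppose that $b$ and $F$ are nonrandom, and that the $\varepsilon_i$ are independent of each other and of $X$. Then (3) can be achieved with $\max\{n_*^{-2s/(4s+1)},n_*^{-(2-r)/2}\}$ in place of $\rho_n$. The middle regime is therefore absent when the increments are independent.

**Remark 4.** In the noisy case with $r>1$, the null models in our lower bound have i.i.d. Gaussian noise, but their jumps react to past observed prices. If the noise is required to be independent of the whole path of $X$, the upper bounds still hold, but we claim their optimality only for $r\le1$.

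### 2.4 Validity for a fixed model

The least favorable null model in Theorem 2 changes with $n$, whereas Theorem 1 concerns a fixed model. The next result shows that the obstruction remains in the latter formulation.

**Theorem 3.** *Let $\Psi_n$ be a sequence of tests, and suppose that one of the following holds.*

1. *We have $1<r<2$, $s>1/4$ and $\rho_n'=o(\rho_n)$, and $\inf_{\mathcal H_1(s,0,A,\rho'_n)}\mathbb E\Psi_n\to1$ for every $A$.*
2. *We have $r=2$, and $\mathbb E\Psi_n\to1$ in every fixed model that satisfies Assumptions 1 and 2 with index $0$ and has smooth, nonrandom, nonconstant volatility.*

*Then there is a model, not depending on $n$, with constant volatility and $G=0$, which satisfies Assumptions 1 and 2 with index $r$ and in which $\limsup_n\mathbb E\Psi_n=1$.*

By Remark 2, for every $r\in(1,2)$ the test of Theorem 1 satisfies the first condition with $s=1$ and $k=\lfloor N^{3/5}\rfloor$, taking $q=\lceil\sqrt n\log n\rceil$ in the noisy case. So the restriction $r\le1$ in Theorem 1 cannot be relaxed.

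## 3. Conclusion

Time-homogeneous jumps of any activity, and time-varying jumps of finite variation, do not change the rate at which heteroscedasticity can be detected. They also leave room for a test with a standard normal limit. Once the activity of the time-varying jumps exceeds one, the rate deteriorates as in (1), and the product statistic attains it without knowledge of the smoothness. We have not determined the exact constants, nor the rate for $r>1$ under noise that is independent of the entire price path.

## Appendix

Throughout, $n$ is large and $C$ is a positive constant that may change from line to line. Unless stated otherwise, it depends only on $A$, $r$ and $s$.

Put $h=p/n$, $J_j=((j-1)h,jh]$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{(j-1)h}]$. Let $w(t)=ag_{i-1}$ on the $i$th sampling interval of each $J_j$. Since $\sum_{i<p}g_i^2=2q(2q^2+1)/3$, we have
$$\int_{J_j}w^2\,dt=1,\qquad w^2\le3/h .$$
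The functions $w$ and $-w$ have the same distribution on $J_j$. In particular, $\int_{J_j}w\,dt=0$.

Set $\nu=0$ in the noise-free case. In the noisy case, set $\nu=a^2p=6n/(2q^2+1)$; then $\nu\le1/A$ and $a\le\nu\sqrt h$. Finally, define
$$
\kappa=\exp\Big(\int_{J_1}\!\int(\cos(w(t)x)-1)\,G(dx)\,dt\Big)\in[e^{-2A},1],\qquad \bar c_j=\int_{J_j}w^2c\,dt,\qquad\mu_j=\frac\kappa4e^{-\bar c_j/2},
$$
$$
W_j=\int_{J_j}w\,dB,\qquad U_j^0=\frac14\cos(\sigma_{(j-1)h}W_j),\qquad e_j=U_j-\mathbb E_jU_j .
$$
Note that $|U_j|<0.42$, so $|U_j-\mu|\le1$ whenever $|\mu|\le1/2$.

**Lemma 1.**

1. *If $r<2$ and the path of $c$ is $\mathcal F_0$-measurable, then $|\mathbb E_jU_j-\mu_j|\le C_0\delta$, with $C_0=C_0(A,r)$.*
2. *If $X$ is fixed and $\nu\to0$, then $N^{-1}\sum_j\mathbb E(U_j-U_j^0)^2\to0$.*
3. *If $X$ is fixed, $\nu\to0$, $r\le1$ and $c\equiv c_0$, then $\sum_j\mathbb E(\mathbb E_jU_j-\mu_j)^2\to0$.*

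**Proof.** Summation by parts gives $Y_j=\int_{J_j}w\,dX+\sum_ia_i\varepsilon_i$, where $(j-1)p<i\le jp$ and $|a_i|=a$. Put
$$\chi_i=\mathbb E[e^{\mathrm ia_i\varepsilon_i}\mid\mathcal F_{(i/n)-}],\qquad V_j=a^2\sum_i\mathbb E[\varepsilon_i^2\mid\mathcal F_{(i/n)-}]\le\nu\sqrt A\le1 .$$
We claim that
$$\prod_i\chi_i=e^{-V_j/2+O(\nu\sqrt h)},\qquad \mathbb E_j|R_j\wedge1-V_j|\le C(\nu\sqrt h+h).\tag{4}$$
Both relations are trivial without noise. With noise, the first follows from Taylor's formula and $pa^3\le\nu\sqrt h$.

For the second, let $R_j^\varepsilon$ and $R_j^X$ be the versions of $R_j$ computed from $\varepsilon$ and from $X$. The difference $R^\varepsilon_j-V_j$ is $a^2$ times a combination of two boundary terms and two martingale sums. The summands of the latter are $\varepsilon_i^2-\mathbb E[\varepsilon_i^2\mid\mathcal F_{(i/n)-}]$ and $\varepsilon_i\varepsilon_{i-1}$. Hence $\mathbb E_j|R^\varepsilon_j-V_j|\le Ca^2\sqrt p\le C\nu\sqrt h$.

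By the triangle inequality for Euclidean norms, $|R_j\wedge1-R_j^\varepsilon\wedge1|\le2\big((R_j^X)^{1/2}\wedge1\big)$. A jump larger than one occurs in $J_j$ with conditional probability at most $Ch$. With those jumps removed, the increments of $X$ have conditional second moments at most $C/n$. So $\mathbb E_j[(R_j^X)^{1/2}\wedge1]\le C(h+a\sqrt h)\le Ch$, and (4) follows.

**(1)** Let
$$\Lambda_j=\int_{J_j}\Big(\mathrm iw(t)b_t+\int\big(e^{\mathrm iw(t)x}-1-\mathrm iw(t)x1_{\{|x|\le1\}}\big)F_t(dx)\Big)dt .$$
Assumption 1 gives $|\Lambda_j|\le Ch^{1-(r\vee1)/2}\le C\delta$.

On $J_j$, divide $\exp(\mathrm i\int w\,dX)$ by the exponential of its integrated Lévy–Khintchine exponent. By Itô's formula the result is a local martingale, and it is bounded. The process $\prod_{i/n\le t}e^{\mathrm ia_i\varepsilon_i}/\chi_i$ is also a bounded martingale, and it moves only at the sampling times. Almost surely $X$ does not jump at those times, so the product of the two processes is a martingale. The imaginary part of the exponent of $G$ integrates to zero by the symmetry of $w$. Therefore
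$$\mathbb E_j\Big[e^{\mathrm iY_j}\,e^{\bar c_j/2-\Lambda_j}\,\kappa^{-1}\prod_i\chi_i^{-1}\Big]=1 .$$
Since $\bar c_j$ is $\mathcal F_0$-measurable, taking real parts and using (4) yields
$$|\mathbb E_jU_j-\mu_j|\le C\big(\mathbb E_j|\Lambda_j|+\nu\sqrt h+h\big)\le C_0\delta .\tag{5}$$

**(2)** By (4), $\mathbb E(R_j\wedge1)\to0$ uniformly in $j$. It remains to show that $N^{-1}\sum_j\mathbb E[|Y_j-\sigma_{(j-1)h}W_j|\wedge1]\to0$. The noise term of $Y_j$ has variance at most $C\nu$, and the drift term is $O(\sqrt h)$. The remaining Brownian term has average mean square at most $C\,\mathbb E\int_0^1(\sigma_t-\sigma_{h\lfloor t/h\rfloor})^2dt$, which tends to zero.

Fix $\epsilon\in(0,1)$. Jumps larger than $\epsilon$ occur in $J_j$ with probability at most $C_\epsilon h$, and their truncated compensator contributes at most $C_\epsilon\sqrt h$. The compensated smaller jumps have average mean square at most $C\,\mathbb E\int_0^1\int_{|x|\le\epsilon}x^2(G+F_t)(dx)\,dt$. This tends to zero with $\epsilon$.

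**(3)** By (5), it suffices to show that $\sum_j\mathbb E|\Lambda_j|^2\to0$. The process $b'_t=b_t-\int_{|x|\le1}xF_t(dx)$ is bounded. Let $\bar b'$ be its average on each $J_j$. Using $\int_{J_j}w\,dt=0$, the bound $|e^{\mathrm iwx}-1|\le2h^{-1/2}(|x|\wedge\sqrt h)$ and the Cauchy–Schwarz inequality, we get
$$\sum_j|\Lambda_j|^2\le2\int_0^{Nh}(b'_t-\bar b'_t)^2dt+8\int_0^1\Big(\int(|x|\wedge\sqrt h)F_t(dx)\Big)^2dt .$$
Both terms are bounded and tend to zero pathwise. $\square$

**Proof of Theorem 1.** **(1)** By Lemma 1(2), we may replace $U_j$ by $U_j^0$. The variables $U^0_j-\frac14\exp(-c_{(j-1)h}/2)$ are bounded martingale differences, so their window means have mean square at most $1/k$. The claim follows by Riemann approximation, because $c$ is bounded and càdlàg.

**(2)** The process $X-\int(\sigma-\sigma_0)\,dB$ equals $X$ on $\Omega^c$, so we may assume that $c\equiv c_0$. All the $\mu_j$ then equal one $\mathcal F_0$-measurable variable $\mu^*$. Put $\beta_j=\mathbb E_jU_j-\mu^*$ and $e_j^0=U_j^0-\frac14e^{-c_0/2}$. A superscript $0$ marks quantities computed with $e_j^0$ in place of $U_j-\mu$.

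By Lemma 1(1), $\bar U-\mu^*=O_p(\delta)$. Hence $\hat\mu=\delta(\lfloor\mu^*/\delta\rfloor+l)$ for a tight random integer $l$. We show that, for each *fixed* $l$ and the corresponding $\mu$,
$$M^{-1/2}\sum_m\big(P_m(\mu)-P_m^0\big)\to^p0 .\tag{6}$$
By tightness, (6) then holds for $\hat\mu$ too. The constants in this argument may depend on $l$.

Let $\Pi_j^\pm$ be the product of the factors $1\pm\lambda(U_i-\mu)$ over the indices $i<j$ in the window of $j$, and put $Q_j=(\Pi_j^+-\Pi_j^-)/2$. Since $\delta\le\lambda=k^{-1/2}$, each factor has conditional fourth moment at most $1+C/k$. So all partial and full products have bounded fourth moments. By telescoping, the left side of (6) equals
$$(kM)^{-1/2}\Big\{\sum_j(Q_je_j-Q_j^0e_j^0)+\sum_jQ_j\beta_j+(\mu^*-\mu)\sum_jQ_j\Big\}.\tag{7}$$

Let $\tau_j=\|e_j-e_j^0\|_{L^2}$. Lemma 1(2) gives $N^{-1}\sum_j\tau_j\to0$. Within a window, the difference $\Delta_j=\Pi_j^\pm-\Pi_j^{0,\pm}$ satisfies
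$$\Delta_{j+1}=\Delta_j\pm\lambda\Pi_j^\pm(\beta_j+\mu^*-\mu)\pm\lambda\big\{\Delta_je_j^0+\Pi_j^\pm(e_j-e_j^0)\big\}.$$
The term in braces is conditionally centered, so
$$\mathbb E\Delta_{j+1}^2\le(1+C/k)\,\mathbb E\Delta_j^2+C\delta^2+C\tau_j/k .$$
Iterating, and using $k\delta^2\to0$, we obtain $N^{-1}\sum_j\mathbb E(Q_j-Q_j^0)^2\to0$.

We now treat the three terms of (7). The first is a martingale with second moment at most $CN^{-1}\sum_j\{\mathbb E(Q_j-Q_j^0)^2+\tau_j\}\to0$. The second has $L^1$ norm at most $C(\sum_j\mathbb E\beta_j^2)^{1/2}$, which tends to zero by Lemma 1(3). The third is bounded by $C|N^{-1}\sum_jQ_j^0|+o_p(1)$. Given $\mathcal F_0$, the window sums of the $Q_j^0$ are independent and centered, with second moments at most $Ck^2$. So the third term vanishes as well, and (6) follows.

Given $\mathcal F_0$, the $e_j^0$ are i.i.d. with variance $v=(1-e^{-c_0})^2/32>0$. Hence the $P_m^0-1$ are conditionally i.i.d. and centered, with bounded fourth moments and variance
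$$\tfrac12\{(1+v/k)^k+(1-v/k)^k\}-1\to\cosh v-1 .$$
Lyapunov's theorem gives the normal limit conditionally on $\mathcal F_0$. Also $\hat v\to^pv$, by Lemma 1(2).

For stability, note that the $P^0_m$ are functions of $\sigma_0$ and the $W_j$. It therefore suffices to test against bounded variables that are measurable with respect to $\mathcal F_0\vee\sigma(B)$. Every such variable is an $L^1$ limit of variables measurable with respect to $\mathcal F_0\vee\sigma(B_{jh}:j\le N)$. The $W_j$ are independent of this $\sigma$-field, because $\int_{J_j}w\,dt=0$. Stable convergence follows.

**(3)** The first claim follows from (2). The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives, whenever $\lambda\le1/2$ and $|\mu|\le 1/2$,
$$P_m(\mu)\ge e^{-z^2}\cosh\big(k\lambda(\bar U_m-\mu)\big).\tag{8}$$
Here $z=1$, so $S(k)+1\ge\frac k{2e}M^{-1}\sum_m(\bar U_m-\hat\mu)^2$. By (1), this diverges in probability on $\Omega^v$. Since $\cosh\hat v-1\le1$, so does $\mathcal T^n(k)$.

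For Remark 1, observe that finitely many extra jumps alter $O_p(1)$ of the $U_j$. This does not affect (1), the limit of $\hat v$, or the tightness of $l$. Each altered factor changes by a ratio between $1/3$ and $3$. So $\sum_mP_m(\mu)$ changes by $O_p(\max_mP_m(\mu))=O_p(M^{1/4})$, which is negligible in (6). $\square$

**Lemma 2.** *Use the parameters (2). Let $c$ and $\mu\in[-\frac12,\frac12]$ be nonrandom, let $k\ge4z^2$, and suppose that $\eta=\eta_k\le1$.*

1. *If $c$ is constant and $|\mu-\mu_1|\le L\delta$, then there is $C_L=C_L(A,r)$ such that, for $K>C_L$,*
$$\mathbb P\big(S(k,\mu)>K\eta\big)\le\frac{C_L}{D(K-C_L)^2}.$$
2. *Fix $\epsilon>0$, and let $N^\epsilon\le k\le N^{1-\epsilon}$ and $c\in\mathcal C^s(A)$. There is a constant $C_1$ such that, for each fixed $K\ge C_1$, the condition*
$$d(c)\ge K\max\big\{(k/N)^s,\ (\delta/(z\sqrt k))^{1/2}\big\}\tag{9}$$
*implies $\mathbb P\big(S(k,\mu)\le K^2\eta/C_1\big)\le C_1K^{-4}+o(1)$, uniformly in the model and in $\mu$.*

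**Proof.** Put $\theta_j=\mu_j-\mu$, and let $\bar\theta_m$ be its mean over window $m$. Set $x_m=k\lambda\bar\theta_m$ and $y_m=\lambda^2\sum_j\theta_j^2$, the sum being over the same window. Let $\mathbb E^{(m)}$ denote expectation given the past at the start of window $m$.

All factors of $P_m^\pm$ are positive. Successive conditioning and Lemma 1(1) therefore give
$$
\prod_j(1\pm\lambda\theta_j-C_0\lambda\delta)\le\mathbb E^{(m)}P_m^\pm\le e^{\pm x_m+C_0\eta},\qquad
\mathbb E^{(m)}(P_m^\pm)^2\le e^{\pm2x_m+2C_0\eta+z^2}.\tag{10}
$$
We will also use $e^{z^2}=eD$ and $M\eta^2\ge D^2/2$.

**(1)** Here $|x_m|\le L\eta$. Thus $\mathbb E^{(m)}P_m\le1+C_L\eta$ and $\mathbb E^{(m)}P_m^2\le C_LD$. Apply Chebyshev's inequality to the martingale $\sum_m(P_m-\mathbb E^{(m)}P_m)$.

**(2)** *Step 1: the size of the signal.* Let $I_m$ be the time interval of window $m$, with $I_M$ extended to time $1$. Then $|I_m|\asymp1/M$. Let $o_m$ be the oscillation of $c$ on $I_m$, and put $O^2=M^{-1}\sum_mo_m^2$.

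For $s\le1$, condition (9) gives $O\le CM^{-s}\le Cd(c)/K$. For $s>1$, we have $O\le C\|c'\|_2/M$ and
$$\|c'\|_2\le C\big(d(c)/t+t^{s-1}\big),\qquad0<t\le1 .$$
To see the last bound, cut $[0,1]$ into intervals of length of order $t$. On each, approximate $c-\int c$ by its Taylor polynomial $T$, and use the inequality $\|T'\|_2\le C\|T\|_2/t$ for polynomials of bounded degree. Taking $t=K^{1/s}/M$ gives $O\le CK^{-1/s}d(c)$. In both cases, $O/d(c)$ is small when $K$ is large.

The function $\theta(t)=\frac\kappa4e^{-c_t/2}-\mu$ satisfies $|\theta(t)-\theta(u)|\ge|c_t-c_u|/C$. Hence $\|\theta\|_2\ge d(c)/C$. For $j$ in window $m$ and $t\in I_m$, both $|\theta_j-\theta(t)|$ and $|\theta_j-\bar\theta_m|$ are at most $o_m$. It follows, for large $K$, that $M^{-1}\sum_m\bar\theta_m^2\ge\max\{d(c)^2/C,\,O^2\}$. Writing $\Xi=M^{-1}\sum_mx_m^2$, we obtain
$$
\Xi\ge\frac{kz^2d(c)^2}C\ge\frac{K^2\eta}C,\qquad y_m\le\frac{x_m^2}k+z^2o_m^2,\qquad\frac1M\sum_my_m\le\frac{2\Xi}k .\tag{11}
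$$

*Step 2: some $|x_m|$ exceeds $4\log N$.* On that window, $\lambda\sum_je_j$ has variance at most $z^2\le1+\frac12\log N$. So its modulus is at most $\log N$ with probability tending to one. On this event, (8) gives
$$\log(2P_m)\ge|x_m|-C_0\eta-\log N-z^2,$$
and hence $P_m\ge N^2$. All other $P_{m'}$ are positive, so $S(k,\mu)\ge N-1$. This proves the claim in this case.

*Step 3: all $|x_m|$ are at most $4\log N$.* Since $o_m\le CM^{-(s\wedge1)}$, (11) gives $\max_my_m\to0$. Put
$$\tilde P_m=\frac{1+x_m^2/2}{\cosh x_m}\,P_m\le P_m .$$
From (10) and $\log(1+y)\ge y-y^2$, we get
$$
\mathbb E^{(m)}\tilde P_m\ge\Big(1+\frac{x_m^2}2\Big)e^{-2y_m-C\eta}\ge1-2y_m-C\eta+\frac{x_m^2}C,\qquad
\mathbb E^{(m)}\tilde P_m^2\le CD(1+x_m^2\log^2N).
$$
By (11), for large $K$, the average of the conditional means is at least $1+2\Xi/C_2$ for a constant $C_2$. Chebyshev's inequality now gives
$$\mathbb P\big(S(k,\mu)\le\Xi/C_2\big)\le\frac{CD(1+\Xi\log^2N)}{M\Xi^2}\le\frac C{K^4}+\frac{C\log^2N}{\sqrt M}.$$
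Together with the first bound in (11), this proves the claim. $\square$

**Proof of Theorem 2, parts (1) and (2).** Let $\bar\mu$ be the mean of the $\mu_j$, and put $L=C_0+1+\sqrt{2/\alpha}$. By Lemma 1(1) and Chebyshev's inequality, $|\hat\mu-\bar\mu|\le L\delta$ with probability at least $1-\alpha/2$. On that event, $\hat\mu$ is one of at most $2L+1$ nonrandom values. We apply Lemma 2 to each of them.

**(1)** The size is at most $\alpha/2+(2L+1)C_L/(D(K-C_L)^2)$, which is below $\alpha$ for large $K$. Since $s>1/4$ and $r<2$, we have $N^\epsilon\le k_n\le N^{1-\epsilon}$ for some $\epsilon>0$. At $k=k_n$, the maximum in (9) is of order
$$\max\Big\{\Big(\frac\delta{z\sqrt N}\Big)^{2s/(4s+1)},\ \delta\Big\}\asymp\rho_n .$$
Lemma 2(2) gives the power bound once $K'$ is large.

**(2)** For $r>1$, we have $D=N^{(r-1)/2}$. A union bound over the $O(\log N)$ window lengths shows that the size is at most $\alpha/2+O(D^{-1}\log N)$. One of these lengths lies in $[k_n/2,k_n]$, and it gives the power as in (1). $\square$

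**Proof of Remarks 2 and 3.** When $S(k)\ge0$, we have $\mathcal T^n(k)\ge\sqrt M\,S(k)$. Moreover, $\sqrt M\eta_k\ge1/\sqrt2$. Remark 2 follows from the preceding power argument, with $K$ in (9) arbitrarily large.

For Remark 3, take $z=1$, $k=\lfloor\min\{N^{(4s-1)/(4s+1)},\delta^{-2}\}\rfloor$ and the critical value $K(\eta^2+M^{-1/2})$. The $U_j$ are independent. With $\theta_j=\mathbb EU_j-\mu$, we therefore have exactly $\mathbb EP_m^\pm=\prod_j(1\pm\lambda\theta_j)$.

Under the null, the odd powers cancel. So $\mathbb EP_m\le\cosh(\lambda\sum_j|\theta_j|)\le1+C_L\eta^2$, while $\mathbb EP_m^2\le C_L$. Chebyshev's inequality bounds the size.

Now let $d(c)\ge K'\max\{N^{-2s/(4s+1)},\delta\}$. Step 1 above holds with $o_m+C\delta$ in place of $o_m$, and gives $\Xi\ge K'^2(\eta^2+M^{-1/2})/C$. Step 2 is unchanged. In Step 3, the term $C\eta$ is absent and $D$ is replaced by one. This gives the power. $\square$

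We turn to the lower bounds. Fix a smooth nonzero function $\psi$ with $0\le\psi\le1$ and support in $[1/4,3/4]$. Given an integer $M$, put $k=n_*/M$, $\tau=\lfloor n/M\rfloor/n$ and $t_m=m\tau$. For $\gamma,\rho\in[0,1/8]$ and $\xi\in\{-1,1\}^M$, let
$$c_t^\xi=1+\sum_{m=1}^M(\gamma+\rho\xi_m)\,\psi\Big(\frac{t-t_{m-1}}\tau\Big).\tag{12}$$
Under $\mathbb P_\xi$, let $X=\int\sqrt{c^\xi}\,dB$, and let the noise, if present, be i.i.d. $N(0,1)$ and independent of $B$. Let $\bar{\mathbb P}$ be the mixture over independent uniform signs.

We enlarge the data by revealing $X_{t_m}$ at time $t_m$, and write $\mathcal O_t$ for the enlarged data up to time $t$. The *data of window $m$* are the variables $Z_i-X_{t_{m-1}}$ with $t_{m-1}<i/n\le t_m$, followed in the noisy case by $X_{t_m}-X_{t_{m-1}}$. Different windows are independent under $\bar{\mathbb P}$.

On each sampling interval, replace the bump in (12) by zero on the first half and by twice its average on the second half. Call the result $\tilde\psi_t\in[0,2]$. This does not change the law of the enlarged data, and we use this version in the next two lemmas.

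Call $t$ *active* if it lies in the interior of a half interval on which $\tilde\psi>0$. For an active $t$ in window $m$, the conditional density of $X_t$ given $\mathcal O_t$ under $\bar{\mathbb P}$ is
$$f_t=\pi_+f_++\pi_-f_- .$$
Here $\pi_\pm$ are the posterior probabilities of $\xi_m=\pm1$, and $f_\pm$ are Gaussian densities with means $\hat x_\pm$ and nonrandom variances $v_\pm$.

**Lemma 3.** *Suppose that $k\ge\log^3n$ and $\rho\sqrt k\le1$.*

1. *Let $\Sigma'$ and $\Sigma''$ be the covariance matrices of an initial part of the data of one window, under volatilities with $1/2\le c'\le c''\le c'+4\rho$. Then $\mathsf B=\Sigma'^{-1/2}(\Sigma''-\Sigma')\Sigma'^{-1/2}$ satisfies $0\le\mathsf B\le C\rho I$ and $\operatorname{tr}\mathsf B^2\le C\rho^2k$.*
2. *At every active time, $v_-\ge1/(Cn_*)$ and $1\le v_+/v_-\le1+C\rho$. With $\bar{\mathbb P}$-probability at least $1-Cn^{-3}$,*
$$|\log(\pi_+/\pi_-)|\le C\rho\sqrt{k\log n},\qquad|\hat x_+-\hat x_-|\le C\rho\sqrt{v_-\log n}.\tag{13}$$

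**Proof.** **(1)** We have $0\le\Sigma''-\Sigma'\le8\rho\Sigma'$, which is the first bound. Without noise the dimension is at most $k$, and the second bound follows.

With noise, first omit the revealed endpoint. Let $\Sigma_B$ be the covariance matrix of standard Brownian motion at the $n'\le n/M$ sampling times. Its $l$th eigenvalue is
$$\Big\{4n\sin^2\frac{(2l-1)\pi}{4n'+2}\Big\}^{-1}\le\frac{Ck^2}{l^2}.$$
Since $\Sigma''-\Sigma'\le4\rho\Sigma_B$ and $\Sigma'\ge I+\Sigma_B/2$, the min–max principle bounds the $l$th eigenvalue of $\mathsf B$ by $C\rho\min\{1,k^2/l^2\}$. The squares of these bounds sum to at most $C\rho^2k$. By interlacing, the endpoint adds at most $C\rho^2$.

**(2)** Without noise, $v_-\ge1/(2n)$. With noise, the error of any linear predictor of $X_t-X_{t_{m-1}}$ has the form $\int\phi\,dX-\sum_iu_i\varepsilon_i$, where $\phi(u)=1-\sum_{i/n\ge u}u_i$ on $(t_{m-1},t]$. The ramp $\vartheta(u)=(1-\sqrt n(t-u))_+$ vanishes at $t_{m-1}$, because $t-t_{m-1}\ge\tau/4-1/n\ge n^{-1/2}$. Hence
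$$1=\int\phi\vartheta'\,du+\sum_iu_i\vartheta(i/n)\le\Big(\int\phi^2du+\sum_iu_i^2\Big)^{1/2}(2\sqrt n+1)^{1/2}.$$
This gives $v_-\ge1/(C\sqrt n)$.

Consider the span of $\tilde X=X_t-X_{t_{m-1}}$ and the window data observed so far. On it, the covariance inner products for $\xi_m=\pm1$ satisfy $\|\cdot\|_-^2\le\|\cdot\|_+^2\le(1+C\rho)\|\cdot\|_-^2$. This gives the bound on $v_+/v_-$. Put $\Delta=\hat x_+-\hat x_-$. The orthogonality relations of the two projections give
$$\|\Delta\|_+^2=\langle X_t-\hat x_-,\Delta\rangle_+-\langle X_t-\hat x_-,\Delta\rangle_-\le C\rho\sqrt{v_-}\,\|\Delta\|_- .$$
So, under either sign, $\Delta$ is centered Gaussian with variance at most $C\rho^2v_-$. The second bound in (13) follows.

Finally, $\log(\pi_+/\pi_-)$ is a Gaussian log-likelihood ratio. Under either sign it has the form $O(\operatorname{tr}\mathsf B^2)+\sum_lu_l(\zeta_l^2-1)$. Here the $\zeta_l$ are i.i.d. $N(0,1)$, and $u_l\ge0$ is at most the $l$th eigenvalue of $\mathsf B$. Lemma 1 of Laurent and Massart (2000) states that
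$$\mathbb P\Big(\Big|\sum_lu_l(\zeta_l^2-1)\Big|>2\|u\|_2\sqrt x+2\|u\|_\infty x\Big)\le2e^{-x}.$$
Take $x=3\log n$ and use (1). $\square$

**Lemma 4.** *There is $\epsilon_1>0$ with the following property. Suppose that $k\ge\log^3n$, $1/n\le\gamma\le1/8$, either $\rho=0$ or $\rho\ge\gamma$, and*
$$\rho^2\sqrt{k\log n}\le\epsilon_1\gamma .\tag{14}$$
*Then there is a model in which $X$ is a martingale with $X_0=0$, $c\equiv1$, $G=0$, bounded jump intensity and*
$$|b_t|+\int|x|^uF_t(dx)\le C\gamma\,n_*^{1-u/2},\qquad1\le u\le2,\tag{15}$$
*and whose data are within total variation distance $Cn^{-2}$ of the data under $\bar{\mathbb P}$. In the noisy case, each $\varepsilon_i$ is $N(0,1)$ and independent of $\mathcal F_{(i/n)-}$.*

**Proof.** *Step 1: the forward equation.* The hypotheses imply $\rho\sqrt{k\log n}\le\epsilon_1$, so Lemma 3 applies. On an active half interval, $\mathcal O_t$ does not change, and
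$$\partial_tf_t=\tfrac12f_t''+\mathsf S_t,\qquad \mathsf S_t=\tfrac12\tilde\psi_t\big\{(\gamma+\rho)\pi_+f_++(\gamma-\rho)\pi_-f_-\big\}'' .\tag{16}$$
We shall produce the term $\mathsf S_t$ by jumps.

Let $\varphi$ be the standard normal density. Use the coordinate $y=(x-\hat x_-)/\sqrt{v_-}$, and write $e^{\ell(y)}=\pi_+f_+/(\pi_-f_-)$. Then
$$\mathsf S_t(x)=\gamma\tilde\psi_t\pi_-v_-^{-3/2}H(y),\qquad H=(\varphi\Gamma)'',\qquad\Gamma=1+\frac{\gamma+\rho}{2\gamma}(e^\ell-1).$$
Suppose that (13) holds. Then $\ell$ is a quadratic polynomial. Its constant, linear and quadratic coefficients are $O(\rho\sqrt{k\log n})$, $O(\rho\sqrt{\log n})$ and $O(\rho)$. Since $k\ge\log^3n$, we have $|\ell|+|\ell'|+|\ell''|\le C\rho\sqrt{k\log n}$ on $|y|\le\log n$. By (14), $|\Gamma-1|+|\Gamma'|+|\Gamma''|\le C\epsilon_1$ there. Consequently
$$|H(y)-(y^2-1)\varphi(y)|\le C\epsilon_1(1+y^2)\varphi(y),\qquad|y|\le\log n .\tag{17}$$

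The function $\varphi\Gamma$ is a linear combination, with coefficients $O(n)$, of two Gaussian densities with means in $[-1,1]$ and variances in $[1,2]$. Hence $\int_{|y|>\log n}(1+|y|)|H|\,dy\le n^{-3}$. Also $\int H\,dy=\int yH\,dy=0$. We can therefore choose $u_0,u_1=O(n^{-3})$ such that
$$\tilde H=H1_{\{|y|\le\log n\}}+(u_0+u_1y)1_{\{|y|\le1\}}$$
satisfies $\int\tilde H\,dy=\int y\tilde H\,dy=0$ and $\|\tilde H-H\|_1\le Cn^{-3}$.

*Step 2: the jump kernel.* For small $\epsilon_1$, (17) shows that the negative part of $\tilde H$ satisfies $\tilde H^-\le C\varphi1_{\{|y|\le5/4\}}$. Restrict the positive part $\tilde H^+$ to $y<0$ and to $y>0$, and normalize the two pieces to probability laws $\mathsf Q_L$ and $\mathsf Q_R$, with means $y_L$ and $y_R$.

For the function $(y^2-1)\varphi$, the two pieces have mass $\varphi(1)$ and means $-2$ and $2$. By (17), for small $\epsilon_1$, we thus have $y_L<-3/2$ and $y_R>3/2$, and the second moments of $\mathsf Q_L$ and $\mathsf Q_R$ are bounded.

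From position $x$, with coordinate $y$, let the process jump at rate
$$\gamma\tilde\psi_t\pi_-v_-^{-3/2}\,\tilde H^-(y)/f_t(x).$$
This rate is at most $C\gamma/v_-$, because $f_t\ge\pi_-v_-^{-1/2}\varphi(y)$, and it vanishes unless $|y|\le5/4$. Draw the new coordinate from $\mathsf Q_R$ with probability $(y-y_L)/(y_R-y_L)$, and from $\mathsf Q_L$ otherwise. Each jump then has mean zero. Moreover,
$$\int\frac{y-y_L}{y_R-y_L}\tilde H^-\,dy=\int\frac{y-y_L}{y_R-y_L}\tilde H^+\,dy=\int_{y>0}\tilde H^+\,dy,$$
and $\int\tilde H^-dy=\int\tilde H^+dy$. So the jumps remove the mass $\tilde H^-$ and deposit exactly $\tilde H^+$. If $\mathcal K_t$ denotes their forward operator, this means that
$$\mathcal K_tf_t=\gamma\tilde\psi_t\pi_-v_-^{-3/2}\tilde H .\tag{18}$$
When $t$ is not active, or (13) fails, we allow no jumps.

*Step 3: the null model.* Take a Brownian motion, a Poisson random measure and i.i.d. standard normal variables $\varepsilon(t)$, $t\in\mathbb Q\cap[0,1]$, all independent. Use the filtration they generate, with $\varepsilon(t)$ revealed at time $t$. In the noisy case, put $\varepsilon_i=\varepsilon(i/n)$.

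Let $X$ be this Brownian motion plus the jumps of Step 2. The quantities $\pi_\pm$ and $\hat x_\pm$, and the event (13), are fixed functions of the enlarged data. We evaluate them on the data of this new model. The jump rate is at most $Cn$, so the process can be constructed by thinning. We have
$$\int|x|^uF_t(dx)\le C\gamma v_-^{u/2-1},\qquad b_t=-\int_{|x|>1}xF_t(dx).$$
Lemma 3(2) now gives (15).

*Step 4: comparison of the laws.* Put $\mathsf E_t=\mathsf S_t-\mathcal K_tf_t$. On the event (13), identity (18) gives $\|\mathsf E_t\|_1\le Cn^{-3}/v_-\le Cn^{-2}$. Off that event, $\|\mathsf E_t\|_1\le C/v_-\le Cn$. Thus $\bar{\mathbb E}\|\mathsf E_t\|_1\le Cn^{-2}$.

Consider the total variation distance between the laws of $(\mathcal O_t,X_t)$ under $\bar{\mathbb P}$ and under the null model. It is zero at time zero. At sampling times, and on intervals where $\tilde\psi=0$, both laws are updated by the same Markov kernel, so the distance does not increase.

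On an active half interval, fix the value of $\mathcal O_t$. The null process is then Markov with forward operator $\frac12\partial_x^2+\mathcal K_t$, where $\mathcal K_t$ is bounded on $L^1$. By (16), $f_t$ solves the same forward equation with source $\mathsf E_t$. Markov transition operators are $L^1$ contractions. So, by variation of constants, the distance grows by at most $\int\bar{\mathbb E}\|\mathsf E_t\|_1dt$ over the half interval. Summing over all half intervals gives $Cn^{-2}$. $\square$

**Proof of Theorem 2, part (3).** It suffices to find alternatives of the form (12) whose mixture is within total variation distance $\alpha$ of a null model. In each case below, $\epsilon'>0$ is a small constant, $c^\xi\in\mathcal C^s(A)$, and $d(c^\xi)\ge\epsilon'\rho_n/C$ for every $\xi$. Also $k$ exceeds a positive power of $n$, since $s>1/4$.

*The case $r\le1$.* Take $\gamma=0$, $M=\lceil n_*^{2/(4s+1)}\rceil$ and $\rho=\epsilon'M^{-s}$. The null is standard Brownian motion, with the same noise. Let $\mathsf B$ be the matrix of Lemma 3(1) for a full window, comparing $c\equiv1$ with $\xi_m=1$. The mixture likelihood ratio of that window has null second moment
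$$\tfrac12\det(I-\mathsf B^2)^{-1/2}+\tfrac12\det(I+\mathsf B^2)^{-1/2}\le1+C(\operatorname{tr}\mathsf B^2)^2\le1+C\rho^4k^2 .$$
The windows are independent and $M\rho^4k^2\le\epsilon'^4$. So the $\chi^2$ divergence is at most $e^{C\epsilon'^4}-1$, which is small with $\epsilon'$.

*The case $1<r<(2s+2)/(2s+1)$.* Take $\gamma=\epsilon_0n_*^{r/2-1}$, with $\epsilon_0$ so small that the bound (15) with $u=r$ is at most $A$. Take $M=\lceil\rho_n^{-1/s}\rceil$ and $\rho=\epsilon'M^{-s}$. In this range of $r$, we have $\gamma/\rho\to0$. Furthermore,
$$\rho^2\sqrt{k\log n}\le\epsilon'^2\rho_n^{(4s+1)/(2s)}\sqrt{n_*\log n}=\epsilon'^2n_*^{r/2-1}.$$
So (14) holds when $\epsilon'^2\le\epsilon_0\epsilon_1$, and Lemma 4 provides the null model.

*The case $r\ge(2s+2)/(2s+1)$.* Apply Lemma 4 with $M=1$, $\rho=0$ and $\gamma=\epsilon'n_*^{r/2-1}$. $\square$

**Proof of Theorem 3.** Under condition 1, we use the alternatives (12) and the null models of the preceding proof. Under condition 2, we use Lemma 4 with $M=1$, $\rho=0$ and $\gamma=1/8$. The alternative $c=1+\psi/8$ then does not depend on $n$, and (15) is bounded for $u=2$.

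Let $Z^{(0)}$ be a standard Brownian motion, plus standard normal noise in the noisy case. Put $n_0=1$. We construct inductively sample sizes $n_l$ and independent null models $Z^{(l)}$, each defined at all rational times, with weights $u_l=2^{-l}/n_{l-1}$.

Suppose that this has been done up to $l-1$. Consider the models
$$Z^{(0)}+\sum_{1\le j<l}u_jZ^{(j)}+u_lZ^\xi,$$
where $Z^\xi$ is independent of the other terms and has the law $\mathbb P_\xi$ for sample size $n$. Their drifts, jump intensities and noise moments are bounded independently of $n$. Their volatility is a constant plus $u_l^2c^\xi$.

Under condition 1, these models belong to $\mathcal H_1(s,0,A_l,\rho_n')$ for a fixed $A_l$ and all large $n$. Under condition 2, they form one fixed alternative. In either case, we can choose $n_l>n_{l-1}$ such that $\Psi_{n_l}$ rejects each of them with probability at least $1-1/l$. Let $Z^{(l)}$ be the null model of Lemma 4 for $n=n_l$. Then $\Psi_{n_l}$ rejects $Z^{(0)}+\sum_{1\le j\le l}u_jZ^{(j)}$ with probability at least $1-1/l-Cn_l^{-2}$.

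Now put $Z=Z^{(0)}+\sum_{j\ge1}u_jZ^{(j)}$. By (15) with $u=2$, the efficient prices form a convergent series of independent square integrable martingales. The sum has constant volatility $c=1+\sum_ju_j^2$, bounded drift, and $\int|x|^rF_t(dx)\le C\sum_ju_j^r<\infty$. Its noise is Gaussian and satisfies Assumption 2.

At sample size $n_l$, the tail $\sum_{j>l}u_jZ^{(j)}$ is an independent shift of the data, with expected Euclidean norm at most $C\sqrt{n_l}\sum_{j>l}u_j$. The Gaussian vector contributed by $Z^{(0)}$ has covariance at least $I/(4n_l)$, if the constant coordinate $Z_0=0$ is omitted in the noise-free case. So the shift changes the law of the data by at most
$$Cn_l\sum_{j>l}u_j\le C2^{-l}$$
in total variation. Hence $\mathbb E\Psi_{n_l}\to1$ in the fixed model $Z$. $\square$
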